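# The Exchange Rate between Welfare and Envy in House Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the number of envious agents in house allocation is NP-hard. Hosseini, Kumar and Roy showed that both this number and the total envy can be minimized in polynomial time once utilitarian welfare has absolute priority. We determine how far that priority can be weakened. For $n$ agents with non-negative integer values and an exchange rate $L>0$, we maximize $L$ times the welfare minus a measure of envy. We give polynomial-time algorithms for the number of envious agents when $L=\Omega(n/\log n)$, for total envy when $L\ge n-O(1)$, and for the largest total envy of an agent when $L\ge1$. All three thresholds are tight. Under the Exponential Time Hypothesis, no polynomial-time algorithm exists for an efficiently computable rate with $L=o(n/\log n)$ in the first case, or with $n-L\to\infty$ in the second. The third problem is NP-hard for every fixed rational $L\in(0,1)$.

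**Keywords:** Envy, Utilitarian Welfare, House Allocation, Lower Bounds

## 1 Introduction

In house allocation, $n$ agents have values for $m$ houses, and each agent may be given at most one house. A planner can often reduce envy by leaving attractive houses empty. This suffices to find a complete envy-free allocation efficiently whenever there is one [5]. When there is none, choosing the empty houses is difficult: minimizing the number of envious agents over complete allocations is NP-hard [9].

Hosseini, Kumar and Roy [6] showed that the difficulty disappears when welfare comes first. Among allocations of maximum utilitarian welfare, they minimize the number of envious agents, or the total envy, by a single matching computation. Their edge costs combine an envy term with welfare multiplied by a large number $L$. For integer values, their choices of $L$ make one unit of welfare outweigh any possible reduction in envy. They close by asking, among other things, what can be achieved if welfare is relaxed.

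We read their multiplier as an *exchange rate* and study the objective
$$L\cdot\text{welfare}-\text{envy}.$$
How small can $L$ be before this becomes intractable? The following example shows what changes as $L$ falls.

**Example 1 (Trading welfare for envy).** Three agents value the houses $(h_1,h_2,h_3)$ at $(2,2,0)$, $(3,0,0)$ and $(0,9,0)$. Give $h_2$ to agent 3, and measure unfairness by total envy.

- Giving $h_1$ to agent 2 and $h_3$ to agent 1 yields welfare 12 and envy 4. This is optimal for $L\ge1$.
- Exchanging these two houses yields welfare 11 and envy 3. This is optimal for $1/2\le L\le1$.
- Leaving $h_1$ empty yields welfare 9 and envy 2. This is optimal for $2/9\le L\le1/2$.

The last allocation *withholds* a house that some agent wants. The complexity of our problem is governed by how hard it is to identify the withheld houses.

| Measure | Multiplier in [6] | Polynomial time | No polynomial-time algorithm |
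|---|---|---|---|
| #envy | $n+1$ | $L=\Omega(n/\log n)$ (Thm. 1) | $L=o(n/\log n)$, under ETH (Thm. 2) |
| total envy | $1+\sum_{i,h}v_i(h)$ | $L\ge n-O(1)$ (Thm. 3) | $n-L\to\infty$, under ETH (Thm. 5) |
| max total envy | left open | $L\ge1$ (Thm. 6) | fixed $0<L<1$, unless P = NP (Thm. 7) |

*Table 1: Results for integer values encoded in binary. They hold both for arbitrary and for complete allocations. In the lower bounds, $L$ is a positive, efficiently computable function of $n$. ETH is the Exponential Time Hypothesis.*

### 1.1 Our Contributions

**Number of envious agents.** For $L\ge\sqrt n$, we list $2^{O(n/L)}$ candidates for the set of withheld houses, however many houses there are. This gives an exact algorithm with running time $2^{O(n/L)}$ times a polynomial. Under ETH, the exponent cannot be improved to $o(n/L)$.

**Total envy.** One matching computation suffices for $L\ge n-1$. At $L=n-k$, we solve the problem in time $m^{O(k)}$ times a polynomial. Under ETH, the exponent must grow linearly with $k$. We also obtain a sharp threshold for agents who dislike envy in the manner of Fehr and Schmidt [4]. If their aversion parameter is $\alpha\le1$, their total utility can be maximized in polynomial time. For every fixed rational $\alpha>1$, it is NP-hard even to decide whether their total utility can be positive.

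**Maximum total envy.** Here the threshold is exactly $L=1$. Taking $L$ large also shows that minimax total envy subject to maximum welfare is tractable, which fills an open entry in Table 1 of [6].

### 1.2 Related Work

The closest work is [6], which corresponds to $L\to\infty$. The other extreme is $L=0$ with complete allocations. There, Kamiyama, Manurangsi and Suksompong [9] proved hardness for the number of envious agents. Madathil, Misra and Sethia [11] proved hardness for maximum envy, gave matching algorithms for $m=n$, and bounded the price of fairness for binary values. More recent work reduces envy by a bounded number of reallocations [7] or removes it by subsidies [3]. We know of no earlier work that locates the boundary of tractability between the two extremes.

We borrow several tools. The costs in Lemma 1 are those of [6], applied to a subset of the houses. Theorem 3 uses the envy-cycle rotation of Lipton et al. [10]. Theorem 5 uses two standard devices from parameterized complexity: splitting an instance into $k$ groups, and testing equality by two opposite comparisons (see [1, 2]). Theorem 7 starts from Independent Set, as do the maximum-envy reductions in [6, 11].

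## 2 Model

An instance $I$ consists of a set $N$ of $n\ge2$ agents, a set $H$ of $m$ houses, non-negative integer values $v_i(h)$, and a rational rate $L>0$. Its binary encoding has length $|I|$. An allocation $A$ gives each agent at most one house and each house to at most one agent. An agent without a house has value zero. The allocation is *complete* if it assigns $\min\{m,n\}$ houses.

**Fairness.** Write $x^+=\max\{x,0\}$. Under $A$, the *gain* of agent $i$ from house $h$ is
$$g_i(h)=\bigl(v_i(h)-v_i(A(i))\bigr)^+.$$
Agent $i$ *wants* $h$ if $g_i(h)>0$. Its envy $\mathrm{envy}_i(A)$ is the sum of $g_i(h)$ over allocated houses. The three measures are:

- *#envy*, the number of agents with positive envy;
- *total envy*, $\sum_i\mathrm{envy}_i(A)$;
- *max total envy*, $\max_i\mathrm{envy}_i(A)$.

**Fairness–welfare trade-offs.** The utilitarian welfare is $\mathrm{USW}(A)=\sum_i v_i(A(i))$. For a measure $F$, the *score* of $A$ is
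$$L\cdot\mathrm{USW}(A)-F(A).$$
An allocation is *optimal* if it maximizes the score. It is *canonical* if it has maximum welfare among the optimal allocations. For #envy, integrality fixes the unit in which welfare is measured. For the other two measures, scaling all values scales the score, so rational values are equally admissible.

**Completeness.** Adding $n$ houses of value zero turns the problem over arbitrary allocations into an equivalent problem over complete allocations. For complete allocations with $m<n$, adding $n-m$ such houses also changes nothing. We therefore prove the algorithms for complete allocations with $m\ge n$, and the lower bounds for arbitrary allocations. Every theorem then holds in both settings.

**Complexity assumptions.** A *rate function* is a positive rational-valued function $L(n)$ computable in time polynomial in $n$. We use ETH through the following consequence of the sparsification lemma [8]: there is $\delta>0$ such that satisfiability of 3-CNF formulas with $c$ clauses cannot be decided in time $O(2^{\delta c})$.

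## 3 Withheld Houses

A house is *withheld* in $A$ if it is unallocated and some agent wants it. Let $W(A)$ be the set of withheld houses. We first show that knowing this set is enough.

**Algorithm description.** The routine $\mathrm{Match}(T)$ takes a set $T\subseteq H$ with $|H\setminus T|\ge n$. Sets violating this condition are skipped. For $h\notin T$, let
$$e_T(i,h)=\sum_{h'\in H\setminus T}\bigl(v_i(h')-v_i(h)\bigr)^+.$$
Among complete allocations $A$ avoiding $T$, the routine maximizes the score with each $\mathrm{envy}_i(A)$ replaced by $e_T(i,A(i))$.

**Lemma 1.** *For each measure, $\mathrm{Match}(T)$ runs in polynomial time. Its output is optimal if some optimal allocation $A$ avoids $T$ and satisfies $W(A)\subseteq T$.*

*Proof.* For total envy, compute a maximum-weight matching that covers $N$, with weights $Lv_i(h)-e_T(i,h)$. For #envy, use the weights $Lv_i(h)-\mathbf 1[e_T(i,h)>0]$. For max total envy, try each value $t$ of $e_T$, maximize welfare using only pairs with $e_T\le t$, and keep the best value of $L\cdot\mathrm{USW}-t$.

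Every allocation $A'$ avoiding $T$ has $\mathrm{envy}_i(A')\le e_T(i,A'(i))$, so its modified score is at most its true score. The two scores agree at $A$, because every wanted house outside $T$ is allocated in $A$. Hence the true score of the output is at least that of $A$. ∎

Withholding a house must save enough envy to pay for the lost welfare. Put $G(h)=\max_i g_i(h)$.

**Lemma 2.** *Let $A$ be canonical and $h\in W(A)$.*

1. *For #envy, more than $L$ non-envious agents want $h$.*
2. *For total envy, $\sum_i g_i(h)>(L+1)G(h)$.*
3. *For max total envy, $L<1$.*

*Proof.* Move an agent $j$ with $g_j(h)=G(h)$ to $h$. Welfare rises by $G(h)\ge1$. Since $A$ is canonical, the score must fall, so the envy measure rises by more than $L\,G(h)$.

The envy of $j$ does not rise, and that of any other agent $i$ rises by at most $g_i(h)$. Thus #envy rises by at most the number of non-envious agents who want $h$. Total envy rises by at most $\sum_i g_i(h)-G(h)$, and max total envy by at most $G(h)$. The three statements follow. ∎

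## 4 Minimum #Envy

### 4.1 An Exact Algorithm

Rank the houses for each agent by decreasing value, breaking ties arbitrarily. The houses wanted by a non-envious agent form a prefix of its ranking, and all of them are withheld. This suggests the following definition.

A set $T\subseteq H$ is *$k$-supported* if $|T|\le k$ and one can choose a possibly empty prefix $P_i\subseteq T$ of each ranking so that every house of $T$ lies in at least $n/k$ of the prefixes.

**Lemma 3.** *For an integer $k\ge1$, a list containing all $k$-supported sets can be computed deterministically in time $22^k\cdot\mathrm{poly}(n,m,k)$. It has at most $(k+1)22^k$ members.*

*Proof.* Consider a random walk on subsets of $H$ that starts at $\emptyset$. At a set $S$, it picks an agent $i$ uniformly and picks $s\in\{1,\dots,k\}$ with probability $2^{-s}$. It then adds the first $s$ houses outside $S$ in the ranking of $i$. The walk stops with the remaining probability, or if the step is impossible or would exceed size $k$.

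Fix a $k$-supported set $T$ with prefixes $P_i$, and put $f(r)=r!/(4k)^r$. We claim that from any $S\subseteq T$ with $|T\setminus S|=r$, the walk reaches $T$ with probability at least $f(r)$.

This is clear for $r=0$. For $r\ge1$, let $s_i=|P_i\setminus S|\le r$. Double counting gives $\sum_i s_i\ge rn/k$. If $s_i\ge1$, the choice $(i,s_i)$ leads to $S\cup P_i\subseteq T$. Also, $f(r-s)\ge f(r)(4k/r)^s$ for $s\le r$. By induction, the probability of reaching $T$ is at least
$$\frac1n\sum_{i:s_i\ge1}2^{-s_i}f(r-s_i)\ \ge\ \frac{f(r)}n\sum_{i:s_i\ge1}\Bigl(\frac{2k}{r}\Bigr)^{s_i}\ \ge\ \frac{f(r)}n\cdot\frac{2k}{r}\sum_i s_i\ \ge\ f(r).$$
The middle inequality uses $\lambda^s\ge\lambda s$ for $\lambda\ge2$ and integers $s\ge1$. This proves the claim. Since $f$ decreases on $\{0,\dots,k\}$, the walk visits $T$ with probability at least $f(k)\ge(4e)^{-k}\ge11^{-k}$.

To obtain the list, propagate probability mass from $\emptyset$ in order of set size. Discard a set, together with its mass, if it has received less than $22^{-k}$. The walk visits at most one set of each size, so at most $22^k$ sets of each size survive. This bounds the length of the list and the running time.

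Only subsets of $T$ can lead to $T$, and less than $22^{-k}$ is discarded at each proper subset. Thus $T$ receives mass at least $11^{-k}-(2^k-1)22^{-k}=22^{-k}$ and survives. ∎

**Algorithm description.** Set $k=\lceil n/L\rceil$. Run $\mathrm{Match}(T)$ for each set in the list of Lemma 3, and return the best allocation.

**Theorem 1.** *If $L\ge\sqrt n$, an optimal allocation for #envy can be computed in time $22^{n/L}\cdot\mathrm{poly}(|I|)$. In particular, the problem is solvable in polynomial time when $L=\Omega(n/\log n)$.*

*Proof.* Let $A$ be canonical. By Lemma 2, every withheld house is wanted by more than $L$ non-envious agents. This number is at least $n/k$. Since $L\ge n/L$, it is also at least $k$.

Suppose $|W(A)|\ge k$. We can then greedily move $k$ distinct agents to $k$ distinct withheld houses that they want. Welfare rises by at least $k$, and the score changes by at least $Lk-n\ge0$. This contradicts the choice of $A$.

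Hence $|W(A)|<k$. Let $P_i$ be the set of houses wanted by $i$ if $i$ is non-envious, and let it be empty otherwise. These prefixes show that $W(A)$ is $k$-supported, so Lemmas 1 and 3 apply.

If $L=\Omega(n/\log n)$, the condition $L\ge\sqrt n$ fails only for bounded $n$, where exhaustive search is polynomial. ∎

### 4.2 A Matching Lower Bound

**Theorem 2.** *Consider finding an optimal allocation for #envy in instances with at most three distinct values.*

1. *The problem is NP-hard for every rate function $L(n)=O(n^{1-\varepsilon})$, where $\varepsilon>0$ is fixed.*
2. *Under ETH, it has no polynomial-time algorithm for any rate function $L(n)=o(n/\log n)$.*
3. *Under ETH, it has no $2^{o(n/L)}\cdot\mathrm{poly}(|I|)$-time algorithm, even when $L=\sqrt n$.*

*Proof.* Take a 3-CNF formula with $c$ clauses and $p\le3c$ variables, and any $n,L$ satisfying
$$n\ge16c(L+2).\tag{1}$$
Set $B=\lceil L\rceil+1$ and $Q=\lfloor2p+n/L\rfloor+1$. Here and in later constructions, unspecified values are zero.

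**Houses.** Each variable $x$ has two houses, $x^0$ and $x^1$.

**Agents and valuations.** An agent $a_x$ values both $x^0$ and $x^1$ at $Q$. We also create *blocs*, each consisting of $B$ identical agents.

- Each house has a bloc that values just that house, at 1.
- For each clause and each satisfying assignment $\tau$ of its variables, a bloc values the houses $x^{1-\tau(x)}$ at 1, where $x$ ranges over those variables.

Let $q\le7c$ be the number of clause blocs. So far there are at most $3c+13cB\le n$ agents. Add agents with all values zero to reach $n$.

If some $a_x$ holds neither of its houses, the score is at most $L((p-1)Q+2p)<LpQ-n$. Serving every $a_x$ gives at least $LpQ-n$. So in an optimal allocation, each $a_x$ holds $x^{\sigma(x)}$ for some truth assignment $\sigma$.

Call a bloc *hit* if a house it values is allocated. Suppose first that only the houses $x^{\sigma(x)}$ are allocated. Then exactly $p$ house blocs are hit, and a clause bloc escapes precisely when its assignment agrees with $\sigma$. If $\sigma$ satisfies $s(\sigma)$ clauses, the score is
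$$LpQ-B\bigl(p+q-s(\sigma)\bigr).$$
Allocating $y$ further houses raises welfare by at most $y$ and hits at least $y$ further blocs. At most $y$ members of hit blocs are then non-envious. The score therefore changes by at most $(L+1-B)y\le0$. It follows that the optimal score equals $LpQ-B(p+q-c)$ exactly when the formula is satisfiable.

For part 1, some $n$ polynomial in $c$ satisfies (1). For part 2, fix an integer $j$ and take $n=2^{\lceil c/j\rceil}$. Since $c\le j\log_2n$, condition (1) holds for all large $c$. A polynomial-time algorithm would decide the formula in time $O(2^{ac/j})$, with $a$ independent of $j$. For large $j$, this contradicts ETH. For part 3, take $L=32c$ and $n=L^2$, so that (1) holds and $n/L=32c$. ∎

## 5 Minimum Total Envy

### 5.1 An Exact Algorithm

When $L$ is close to $n$, a withheld house must offer a substantial gain to almost every agent. We use one withheld house as a benchmark for recognizing all the others.

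**Algorithm description.** Run $\mathrm{Match}(\emptyset)$, and stop if $L\ge n-1$. Otherwise, set $k=\lceil n-L\rceil$. For every house $h^*$ and every positive number of the form $G^*=v_j(h^*)-v_j(h')$, compute
$$P=\{h\in H:\ v_i(h)>v_i(h^*)-G^*/2\text{ for all but at most }2k\text{ agents }i\}.$$
Run $\mathrm{Match}(P\setminus R)$ for every $R\subseteq P$ with $|R|\le4k$. Return the best allocation found.

**Theorem 3.** *An optimal allocation for total envy can be computed in polynomial time if $L\ge n-1$, and in time $m^{4\lceil n-L\rceil}\cdot\mathrm{poly}(|I|)$ otherwise.*

*Proof.* There are at most $nm^2$ choices of $(h^*,G^*)$, which gives the running time. Let $A$ be canonical. If $W(A)=\emptyset$, then $\mathrm{Match}(\emptyset)$ is optimal. By Lemma 2, this is always the case for $L\ge n-1$, since $\sum_i g_i(h)\le nG(h)$.

Assume $W(A)\ne\emptyset$. If $h$ is withheld and $q$ agents have $g_i(h)\le G(h)/2$, then Lemma 2 gives $n-q/2>L+1>n-k$. Hence
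$$g_i(h)>G(h)/2\quad\text{for all but at most }2k\text{ agents}.\tag{2}$$
Consider the iteration in which $h^*$ minimizes $G$ over $W(A)$ and $G^*=G(h^*)$. If $h$ is withheld and agent $i$ satisfies the inequality in (2), then
$$v_i(h)>v_i(A(i))+G^*/2\ge v_i(h^*)-G^*/2.$$
Thus $W(A)\subseteq P$.

Now let $h\in P$. By the definition of $P$, and by (2) applied to $h^*$, all but at most $4k$ agents satisfy
$$v_i(h)>v_i(h^*)-G^*/2>v_i(A(i)).$$
So every house in $P$ is wanted by all but at most $4k$ agents.

The allocation $A$ has no envy cycle. Rotating houses along one would raise welfare and preserve the set of allocated houses, so it would raise nobody's envy. Therefore, if any houses of $P$ are allocated, one of them is wanted by none of the agents holding houses in $P$. There are consequently at most $4k$ such agents.

The algorithm thus tries the set $R$ of allocated houses in $P$. The set $P\setminus R$ contains $W(A)$ and is avoided by $A$, so Lemma 1 applies. ∎

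### 5.2 Lower Bounds

Both reductions use a crowd whose envy exactly cancels the welfare from a house. Smaller terms then decide which allocation is best. We control those terms with the following observation.

**Observation 1.** *Let $L\le n$. Changing each value by at most $C$ changes the total-envy score of any allocation by at most $3n^2C$.*

Indeed, welfare changes by at most $nC$, and each of the at most $n^2$ pairwise envies changes by at most $2C$.

**Theorem 4.** *Fix $\varepsilon>0$ and a rate function with $L(n)\le n-n^\varepsilon$ for all large $n$. For total envy, it is NP-hard to decide whether some allocation has positive score.*

*Proof.* Take a Vertex Cover instance with graph $(X,E)$, budget $t\le|X|$, and a distinguished edge $e_0\in E$.

**Houses and agents.** Each vertex $x$ has an agent $a_x$, who *owns* a house $h_x$. Each edge $e=\{x,y\}$ has an agent $a_e$, who owns two houses $h_{e,x}$ and $h_{e,y}$. Choose $n$ polynomial in the number $m$ of houses so that $n-L\ge2m+1$. The remaining $d=n-|X|-|E|\ge L+m+1$ agents are *spectators*.

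**Valuations.** In the base profile, each house is worth $d$ to its owner and $L$ to every spectator. Multiply this profile by the least positive integer $K$ for which $KL$ is an integer exceeding $3n^2(t+1)$. Then make three adjustments.

- One spectator adds 1 to its value for each $h_x$, and subtracts $t+1$ from its values for the two houses of $e_0$.
- Each $a_x$ values every house $h_{e,x}$ at $t+1$.
- Each $a_e$ with $e\ne e_0$ values both houses of $e_0$ at $t+1$.

Consider an allocation of $s$ houses, of which $y$ go to spectators and $z$ go to other agents who do not own them. At least $d-y$ spectators have no house. The base score is therefore at most
$$L\bigl(d(s-y-z)+Ly\bigr)-(d-y)Ls=-L\bigl(y(d-L-s)+dz\bigr).$$
If $y+z\ge1$, this is at most $-L$. By Observation 1, the actual score is then at most $-KL+3n^2(t+1)<0$.

If every allocated house goes to its owner, the actual score is
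$$(t+1)\mathbf 1[a_{e_0}\text{ is served}]-|\{x:a_x\text{ is served}\}|-(\text{total envy of the owners}).$$
The last term is a non-negative multiple of $t+1$. So the score is positive exactly when $a_{e_0}$ is served, at most $t$ vertex agents are served, and no owner is envious. Given that $a_{e_0}$ is served, no owner is envious exactly when every $a_e$ holds a house $h_{e,x}$ with $a_x$ served. Such an allocation exists if and only if there is a vertex cover of size at most $t$. ∎

Suppose that agent $i$ has utility
$$v_i(A(i))-\frac{\alpha}{n-1}\,\mathrm{envy}_i(A).$$
This is the Fehr–Schmidt utility [4] without its term for advantageous inequality, and with comparisons made in the agent's own valuation. The sum of these utilities is a positive multiple of the score at $L=(n-1)/\alpha$.

**Corollary 1.** *The sum of these utilities can be maximized in polynomial time for rational $0<\alpha\le1$. For every fixed rational $\alpha>1$, deciding whether it can be positive is strongly NP-hard. In that case no multiplicative approximation is possible in polynomial time unless P = NP.*

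*Proof.* Apply Theorems 3 and 4. For fixed $\alpha>1$ we have $n-L=\Omega(n)$, and the values in the reduction are polynomially bounded. ∎

Theorem 4 leaves room for algorithms when, for example, $L=n-\log n$. The next theorem excludes them and shows that the exponent in Theorem 3 has the right order.

**Theorem 5.** *Assume ETH, and consider finding an optimal allocation for total envy, with values encoded in binary.*

1. *There is $\varepsilon>0$ such that, for every sufficiently large integer $\kappa$, no algorithm solves the instances with $L=n-\kappa$ in time $O(|I|^{\varepsilon\kappa})$.*
2. *No polynomial-time algorithm exists for any rate function with $n-L(n)\to\infty$.*

The previous reduction cannot give this, because it needs $n-L$ to exceed the number of houses. We avoid that requirement by placing houses at geometrically separated scales. Then $k$ agents choose partial truth assignments, and members of the crowd check each pair of choices. Although there are about $k^2$ checkers, only $O(k)$ of them leave the crowd for any one house. The full proof is in Appendix A.

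**Remark.** The first two allocations in Example 1 are complete, and $m=n$. Every welfare maximizer has total envy 4, whereas the second allocation has total envy 3. So Proposition 3 in the July 2024 version of [6], which equates the two minima when $m\le n$, fails for weighted values. Its algorithmic corollary remains true, by $\mathrm{Match}(\emptyset)$ with $L=0$.

## 6 Minimax Total Envy

**Theorem 6.** *For $L\ge1$, an optimal allocation for max total envy can be computed in polynomial time. In particular, so can an allocation that minimizes max total envy subject to maximum USW.*

*Proof.* By Lemma 2, a canonical allocation withholds nothing, so $\mathrm{Match}(\emptyset)$ is optimal. For the second statement, take $L=1+\sum_{i,h}v_i(h)$. One unit of welfare then outweighs any difference in envy. ∎

**Theorem 7.** *For max total envy and every fixed rational $L\in(0,1)$, it is strongly NP-hard to decide whether some allocation has positive score.*

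*Proof.* Take an Independent Set instance with graph $(X,E)$, where $E\ne\emptyset$, and target $1\le t\le|X|$.

**Houses.** Let $H=X\cup\{0\}$. For $z\in\{0,1\}^H$, consider the linear forms
$$2z_0-z_x-z_y\quad(\{x,y\}\in E),\qquad\sum_{x\in X}z_x-(t-1)z_0.$$
They are all positive exactly when $z_0=1$ and $z$ selects an independent set of size at least $t$. Their coefficients have absolute value at most $m$.

**Agents and valuations.** Choose an integer $K=O(m)$ such that $KL$ is an integer and $m\le KL\le K-m$. Each house has its own owner, who values it at $K$. For each form $\varphi(z)=\sum_h\varphi_hz_h$, create $m+1$ agents who value each house $h$ at $KL-\varphi_h\in[0,K]$.

Suppose an allocation uses $s$ houses, with indicator vector $z$. Its welfare is at most $Ks$. For each form $\varphi$, one of the corresponding agents has no house and therefore has envy $KLs-\varphi(z)$. The score is thus at most $\min_\varphi\varphi(z)$. Equality holds when the selected houses go to their owners. So a positive score is attainable exactly when the required independent set exists. ∎

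## 7 Concluding Remarks

Welfare need not have absolute priority for envy to be tractable, but the weight it needs depends strongly on the measure of envy. Two questions remain. First, the proof of Theorem 5 uses exponentially large values, and we have not determined the exact threshold for total envy with polynomially bounded values. Second, an exchange rate selects points on the convex hull of the welfare–envy frontier. It would be interesting to know which of the remaining points can be found efficiently.

## Appendix A: Material Omitted from Section 5

**Lemma 4.** *Take a 3-CNF formula with $c$ clauses, an integer $k\ge2$, and $M=8^{\lceil c/k\rceil}$. Suppose $n\ge k^2(M+1)$ and $0<L\le n-4k$. In time polynomial in $n$ and the encoding length of $L$, satisfiability reduces to computing the optimal total-envy score of an instance with $n$ agents and rate $L$. The polynomial does not depend on $k$.*

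*Proof.* Split the clauses into $k$ groups of at most $\lceil c/k\rceil$ clauses each. Let $D_i$ be the set of assignments to the variables of group $i$ that satisfy the group. Then $|D_i|\le M$. We regard these sets as disjoint. We may assume they are nonempty, since otherwise the formula is unsatisfiable.

For $i<j$, label the assignments to the variables shared by groups $i$ and $j$ with distinct numbers in $\{1,\dots,M\}$. For $a\in D_i\cup D_j$, let $\theta_{ij}(a)$ be the label of its restriction, and put $\theta_{ji}(a)=M+1-\theta_{ij}(a)$. For any choices $a_i\in D_i$,
$$\sum_{i\ne j}\max\{\theta_{ij}(a_i),\theta_{ij}(a_j)\}=\binom k2(M+1)+\sum_{i<j}|\theta_{ij}(a_i)-\theta_{ij}(a_j)|.\tag{3}$$
The last sum vanishes exactly when the choices agree on all shared variables. So the minimum of (3) is $\binom k2(M+1)$ if and only if the formula is satisfiable.

Define
$$d=n-3k+2,\qquad\beta=\Bigl\lfloor\frac{12n^2M^2}{L}\Bigr\rfloor+1,\qquad K=\Bigl\lfloor\frac{3n^2(n+\beta)}{L}\Bigr\rfloor+1.$$
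Then $d\ge L+k+2$, and both $\beta$ and $LK$ exceed $2M^2$. For $0\le r\le M$, define $w_r$ by
$$(L+k+1)w_r=(L+k-1)r+\sum_{s=1}^M\min\{s,r\}.\tag{4}$$
We have $w_0=0$ and $w_r\le2M^2$. The right side of (4) is at least $(L+k)r$, and $(L+k)^2\ge L+k+1$. Hence
$$(L+k)w_r\ge r.\tag{5}$$

**Houses.** Every $a\in\bigcup_iD_i$ is a *large house*. Give the large houses distinct scales $\gamma(a)=K,K^2,K^3,\dots$ in any order. For each ordered pair $i\ne j$, create *small houses* $y_{ij,1},\dots,y_{ij,M}$.

**Agents.** There is a *selector* for each group, a *checker* for each ordered pair $i\ne j$, and a *tenant* for each small house. These are at most $k^2(M+1)$ agents. Add *fillers* to reach $n$. The *fans* of $a\in D_i$ are all agents except the $k$ selectors and the $2(k-1)$ checkers whose pair contains $i$. Every large house has exactly $d$ fans.

**Valuations.**

- Selector $i$ values $a\in D_i$ at $d\gamma(a)+\beta$.
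- Every fan of $a$ values it at $L\gamma(a)$.
- Checker $(i,j)$ values $a\in D_i\cup D_j$ at $\theta_{ij}(a)$, and values $y_{ij,r}$ at $r$.
- The tenant of $y_{ij,r}$ values it at $w_r$.

There are at most $kM\le n$ large houses, so all values have polynomially many bits. Clearing denominators makes them integers and only scales the score. We analyze the unscaled instance in three steps.

*Step 1: In an optimal allocation, every allocated large house is held by its own selector.*

Suppose otherwise. Let $a$ be the misassigned large house of greatest scale, and write $\gamma=\gamma(a)\ge K$. Form a simplified profile that keeps only the terms $d\gamma(a')$ and $L\gamma(a')$ with $\gamma(a')\ge\gamma$. Each value changes by at most
$$n\gamma/K+\beta\le(n+\beta)\gamma/K.$$

At most $k$ allocated houses have scale above $\gamma$, since each is held by its selector. In the simplified profile, each such house $a'$ contributes $Ld\gamma(a')$ to the score through welfare. Every non-selector has value zero for what it holds, except possibly the holder of $a$.

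If the holder of $a$ is not a fan of $a$, its value is zero as well. The fans' envy then cancels the contribution of every $a'$, and their envy for $a$ is $dL\gamma$. The simplified score is at most $-dL\gamma$.

If the holder is a fan of $a$, it contributes $L^2\gamma$ through welfare. The other fans of $a$ have envy $(d-1)L\gamma$ for it. For each $a'$, the fans' envy is at least $dL\gamma(a')-L\gamma$. The simplified score is at most
$$L\gamma\bigl(L-(d-1)+k\bigr)\le-L\gamma.$$

In both cases, Observation 1 bounds the true score by $-L\gamma+3n^2(n+\beta)\gamma/K<0$. The empty allocation is better, a contradiction.

*Step 2: In an optimal allocation, every selector holds a large house.*

Consider an allocation in which exactly $s$ large houses are allocated, each to its own selector. If we keep only the terms $d\gamma(a)$, $L\gamma(a)$ and $\beta$, its score is exactly $sL\beta$. The omitted values are at most $2M^2$. By Observation 1, the true score differs from $sL\beta$ by at most $6n^2M^2<L\beta/2$. Hence an optimal allocation has $s=k$.

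*Step 3: The remaining score is determined by (3).*

Fix the houses $a_i\in D_i$ held by the selectors, with no other large house allocated. The selectors have no envy. A non-selector has value $u\le2M^2<LK$ for what it holds. If it is a fan of $a_i$, its envy for $a_i$ is therefore $L\gamma(a_i)-u$.

All terms involving the scales cancel. What remains is $kL\beta$, plus a contribution from each non-selector. An agent that is a fan of $q$ allocated houses contributes $(L+q)u$, minus its envy for the other allocated houses. Fillers contribute zero. Tenants have $q=k$, and checkers have $q=k-2$.

Fix an ordered pair $(i,j)$. Write $y_s=y_{ij,s}$, $\theta=\theta_{ij}(a_i)$ and $\theta'=\theta_{ij}(a_j)$. Let $r\in\{0,\dots,M\}$ be the checker's value for what it holds. Apart from its envy for small houses, the checker contributes
$$(L+k-2)r-(\theta-r)^+-(\theta'-r)^+.$$
For each $s\ne r$, consider the contribution of the tenant of $y_s$, minus the checker's envy for $y_s$. This quantity is

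- $(L+k)w_s-(s-r)^+$ if the tenant holds $y_s$;
- $-w_s-(s-r)^+$ if somebody else holds $y_s$;
- $0$ if $y_s$ is unallocated.

By (5), the first option is best. If $r\ge1$, the checker holds $y_r$, and its tenant contributes $-w_r=(L+k)w_r-(L+k+1)w_r$. So the best total contribution of the checker and its $M$ tenants, for a given $r$, is
$$(L+k-2)r-(\theta-r)^+-(\theta'-r)^++\sum_{s=1}^M\bigl((L+k)w_s-(s-r)^+\bigr)-(L+k+1)w_r.$$
Let $\Gamma=\sum_{s=1}^M((L+k)w_s-s)$. By (4) and the identity $(s-r)^+=s-\min\{s,r\}$, the expression above equals
$$\Gamma-r-(\theta-r)^+-(\theta'-r)^+.$$
This is at most $\Gamma-\max\{\theta,\theta'\}$, with equality at $r=\max\{\theta,\theta'\}$.

Different ordered pairs have disjoint checkers, tenants and small houses, so all these maxima can be attained together. The optimal score is therefore $kL\beta+k(k-1)\Gamma$ minus the minimum of (3). This determines whether the formula is satisfiable. ∎

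*Proof of Theorem 5.* For part 1, fix $\kappa\ge8$. Apply Lemma 4 with $k=\lfloor\kappa/4\rfloor$, $n=k^2(M+1)+\kappa$ and $L=n-\kappa$. For fixed $\kappa$ we have $n=O(8^{c/k})$. The construction time and the instance length are thus $O(2^{bc/k})$, for an absolute constant $b$.

Since $\kappa\le8k$, an $O(|I|^{\varepsilon\kappa})$-time algorithm would decide the formula in time $O(2^{b(1/k+8\varepsilon)c})$. Take $\varepsilon=\delta/(16b)$, where $\delta$ is the constant from ETH. This gives a contradiction whenever $k\ge2b/\delta$.

For part 2, fix $k\ge2$ and take $n=k^2(M+1)$. Since $n-L(n)\to\infty$, Lemma 4 applies for all large $c$. A polynomial-time algorithm would decide the formula in time $O(2^{b'c/k})$, with $b'$ independent of $k$. For large $k$, this contradicts ETH. ∎
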